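# The Reynolds Dimension of Primitive Groups and Translation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduced Reynolds network takes the group average of a function that reads only some of the input coordinates. The number of coordinates needed for such averages to generate all invariant polynomials is the Reynolds dimension of Sannai, Kawano and Kumagai. It equals $1$ for the symmetric group $S_n$ on $n$ coordinates. We ask which other symmetries allow a saving, and how large it can be. We prove that every primitive permutation group of degree $n$ other than $S_n$ has Reynolds dimension at least $(1/2-o(1))n$, and that the constant $1/2$ is optimal. In fact, the translation group of a periodic grid with $n$ sites, in any fixed dimension, has Reynolds dimension $(1/2+o(1))n$. The lower bound comes from invariants of degree close to $\log_2|G|$ and uses the classification of finite simple groups. The upper bound combines an uncertainty principle with a lemma on zero-sum sequences.

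## 1 Introduction

Deep Sets (Zaheer et al., 2017) applies a network to one element at a time and pools the results. This suffices because the averages of $x_1,x_1^2,\ldots,x_1^n$ generate the symmetric polynomials. Sannai, Kawano and Kumagai (2021) extended this observation to a finite group $G$ permuting $n$ variables. Their Reynolds dimension $d(G)$ is the least size of a set of variables whose polynomials, after averaging over $G$, generate the invariant ring. A network that reads only these variables before pooling is a universal approximator of invariant functions.

The definition invites a comparison between groups. Is the saving in Deep Sets special to $S_n$? How much can be saved for other symmetries, and in particular for the translations of a signal or an image?

We answer these questions for primitive groups, the building blocks of permutation groups, and for translation groups. For primitive $G$ we prove the dichotomy

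$$
d(G)=1\quad\text{if }G=S_n,\qquad d(G)\ge\left(\tfrac12-o(1)\right)n\quad\text{otherwise}
$$

(Theorem 3). For $G=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_D}$ acting on itself, with $D$ fixed, we prove

$$
d(G)=\left(\tfrac12+o(1)\right)n
$$

(Theorem 8). Thus the pooled responses of polynomial filters with a common support generate all translation invariants of an image once that support is a suitable half of the pixels, and no smaller fraction works. Cyclic groups of prime order are primitive, so the second result shows that the first is sharp.

Both bounds are governed by the number $m=\log_2|G|$, for which $|G|^{-1/m}=1/2$. In a degree slightly below $m$, we show that products of lower invariants span at most half of the invariants. The rest must be supplied directly by averages, which gives the lower bound.

The upper bound does not follow from a degree bound, since the cyclic group needs generators of degree $n$. Instead, we rewrite every generator so that each of its monomials has only $\log_2n+O(1)$ factors outside a thin set of slabs. A small translation then moves these factors into a random set of density just above $1/2$, while barely moving the slabs.

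## 2 Previous Work

**Reynolds networks.** Yarotsky (2022) obtained universal invariant networks from generators of invariant rings. Sannai et al. (2021) introduced the Reynolds dimension and conjectured that it is eventually constant for symmetric groups acting on tensors of a fixed order. We know of no earlier work determining its asymptotics for translation groups or bounding it over all primitive groups.

**Invariant rings.** Most complexity bounds concern degrees, such as Göbel's (1995) bound for permutation groups. The relation between abelian invariants and zero-sum sequences is classical; see Schmid (1991). Much smaller degrees can suffice for generating the invariant field (Blum-Smith et al., 2023) or for algebraic independence (Lemke Oliver, 2023). Huffman and Sloane (1979) showed that primitive linear groups typically have complicated invariant rings. Closest to our lower bound is Thiéry (2000), who compared Hilbert series to show that certain families of graph invariants do not generate. We use a comparison of this kind, uniformly over all primitive groups.

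**Translates and fixed points.** Alon, Bukh and Sudakov (2009) studied sets containing a translate of every $k$-element set. We use their random construction in Section 5. On its own it handles only monomials with $O(\log n)$ distinct variables. The threshold $\log_2|G|$ is familiar from edge reconstruction (Müller, 1977). Guralnick and Magaard (1998) bounded the fixed point ratios of individual elements of primitive groups. Here we need to count the elements with a given ratio, and we use the character bound of Larsen and Tiep (2024) for this.

## 3 Reynolds Dimension and Generating Windows

Let $G\le S_n$ act on $R=\mathbb R[x_1,\ldots,x_n]$, and put $I=R^G$. Subscripts denote homogeneous components, and $I_+=\bigoplus_{i\ge1}I_i$. The Reynolds operator

$$
\gamma_G(f)=\frac1{|G|}\sum_{g\in G}g\cdot f
$$

is an $I$-linear projection onto $I$ that preserves degrees. For $J\subset[n]$, write $\mathbb R[x_J]=\mathbb R[x_j:j\in J]$.

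**Definition 1 (Reynolds Dimension; Sannai et al., 2021, Section 6).** A set $J\subset[n]$ is a *generating window* if $\gamma_G(\mathbb R[x_J])$ generates the algebra $I$. The Reynolds dimension $d(G)$ is the least size of a generating window.

**Lemma 2.** *A set $J$ is a generating window if and only if, for every $m\ge1$,*

$$
I_m=\gamma_G(\mathbb R[x_J]_m)+\sum_{1\le i\le m/2}I_iI_{m-i}.\tag{1}
$$

*Proof.* The proposed generators may be taken homogeneous. A product of them of degree $m$ is either a single generator or belongs to the last sum. The converse follows by induction on $m$. ∎

Condition (1) is linear, so it may be checked over $\mathbb C$.

For example, power sums give $d(S_n)=1$. In contrast, $d(A_n)\ge n-1$. Indeed, a polynomial that omits two variables is fixed by a transposition, so its $A_n$-average is symmetric. Such averages cannot generate the Vandermonde determinant.

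## 4 Gap Theorem for Primitive Groups

A transitive group is *primitive* if it preserves no nontrivial partition, and *regular* if its point stabilizers are trivial.

**Theorem 3 (Gap Theorem).** *For every $\varepsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$ and $G\ne S_n$ is a primitive or regular group of degree $n$, then*

$$
d(G)\ge(1/2-\varepsilon)n.
$$

### 4.1 Proof of Theorem 3

We work with sequences of groups, suppress the index, and assert inequalities only for sufficiently late terms. Put $L=\ln|G|$. Let $\phi(g)$ be the proportion of points fixed by $g$.

**Definition 4 (Thin Sequence).** A sequence of permutation groups is *thin* if $L\to\infty$, $L^{7/4}=o(n)$, and there are subgroups $M\le G$ such that a uniform element $g\in M$ satisfies

- (T1) $\Pr[\phi(g)\ge w]\le e^{-\sqrt w\,L/6}$ for all $L^{-3/2}\le w\le1$;
- (T2) $\Pr[\phi(g)\ge w]\le e^{-(\sqrt w-o(1))L}$ for each fixed $0<w\le1$.

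**Proposition 5.** *Every sequence of regular groups, or of primitive groups not containing $A_n$, with $n\to\infty$ has a thin subsequence.*

The proof is in Appendix B. Now set

$$
b_i=\dim R_i=\binom{n+i-1}{i},\qquad \alpha_i=\frac{\dim I_i}{b_i}.
$$

Since $\dim I_i$ counts orbits of monomials, $\alpha_i\ge e^{-L}$. Appendix A proves the following upper bounds.

**Lemma 6.** *For a thin sequence there is a constant $0<\kappa\le1/2$ such that*

1. *$\alpha_i\le(i/(50L))^i$ for $1\le i\le\kappa L$;*
2. *uniformly for $\kappa L\le i\le2L$, we have $\alpha_i\le e^{o(L)}y^{2i}e^{-yL}$, where $y=\min(1,2i/L)$.*

**Proposition 7.** *Every thin sequence satisfies $\liminf d(G)/n\ge1/2$.*

*Proof.* Fix $0<\varepsilon\le1/4$ and put $\lambda=e^{\varepsilon/2}$. Choose the integer $m$ that maximizes $\alpha_m\lambda^m$ in the range

$$
L/2\le m\le(1-\varepsilon)\log_2|G|.
$$

By Lemma 6, $\alpha_j=e^{-L+o(L)}$ throughout this range. Hence $m=(1-\varepsilon-o(1))\log_2|G|$, and in particular $m>L$. Maximality then gives $\alpha_{m-i}\le\lambda^i\alpha_m$ for $i\le m/2$. Since $b_ib_{m-i}\le\binom mi b_m$, we obtain

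$$
\frac{\dim\sum_{1\le i\le m/2}I_iI_{m-i}}{\dim I_m}
\le\sum_{1\le i\le m/2}\binom mi\lambda^i\alpha_i.\tag{2}
$$

For $i\le\kappa L$, the $i$-th term is at most $(e\lambda m/(50L))^i\le10^{-i}$.

For the other terms we use $1+y^2\le2^y$ on $[0,1]$. This holds because $2^y-1-y^2$ is concave there and vanishes at both ends. With $y$ as in Lemma 6,

$$
\binom mi y^{2i}\le(1+y^2)^m\le2^{ym}\le e^{(1-\varepsilon)yL}.
$$

As $yL\ge i$, the $i$-th term of (2) is at most $e^{o(L)-\varepsilon i/2}$. The terms with $i>\kappa L$ therefore sum to $o(1)$, and (2) is less than $1/2$.

Put $d=d(G)$. By (1),

$$
\binom{d+m-1}{m}\ge\frac12\dim I_m\ge\frac{b_m}{2|G|}.
$$

It follows that $(d+m)/n\ge(2|G|)^{-1/m}$. The right side tends to $2^{-1/(1-\varepsilon)}$, and $m=o(n)$. Letting $\varepsilon\to0$ proves the claim. ∎

An infinite sequence of counterexamples to Theorem 3 would contradict Propositions 5 and 7 or the bound $d(A_n)\ge n-1$. This proves the theorem. ∎

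## 5 Reduction of Input Variables for Translation Groups

**Theorem 8 (Translation Groups).** *Fix $D\ge1$. Let $G=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_D}$ act on itself by translation. As $n=|G|\to\infty$,*

$$
d(G)=(1/2+o(1))n,
$$

*uniformly in $n_1,\ldots,n_D$. In particular, the constant in Theorem 3 is optimal both for primitive groups and for regular groups.*

### 5.1 Proof of Theorem 8

The lower bound is contained in Theorem 3. For the upper bound we work over $\mathbb C$. Fix $0<\varepsilon<1/4$ and put

$$
k_i=\lfloor\varepsilon n_i\rfloor,\qquad \delta=\varepsilon^D,\qquad
B=\{v\in G:\ 0\le v_i<k_i\text{ for some }i\}.
$$

We start with a standard uncertainty principle, the BCH bound of coding theory.

**Lemma 9 (Uncertainty).** *A nonzero function on $G$ that vanishes on $B$ has at least $\prod_i(k_i+1)\ge\delta n$ nonzero Fourier coefficients.*

*Proof.* For $D=1$, a Vandermonde determinant shows that a nonzero combination of at most $k_1$ characters cannot vanish at $k_1$ consecutive points.

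In general, take the Fourier transform in the first $D-1$ coordinates. By induction, applied to a nonzero slice, at least $\prod_{i<D}(k_i+1)$ frequencies give nonzero functions of the last coordinate. Each of these functions vanishes at $k_D$ consecutive points, so the case $D=1$ applies to it. ∎

A sequence in $\mathbb Z_n$ with no zero-sum subsequence can have length $n-1$. The next lemma shows that a densely branching tree of such sequences is much shorter.

**Lemma 10 (Zero-Sum Trees).** *For $0<\delta\le1$ there is $C(\delta)$ with the following property. Let $\Gamma$ be an abelian group of order $n$, and let $m\ge\log_2n+C(\delta)$. Let $\mathcal T$ be a set of sequences in $\Gamma$ containing the empty sequence. Suppose each member of length less than $m$ has at least $\delta n$ one-term extensions in $\mathcal T$. Then some member has a nonempty subsequence with sum zero.*

*Proof.* Suppose not. Put $\eta=\delta^2\,2^{-1/\delta^2}/4$ and $C(\delta)=8/(\delta\eta^2)+2$. Norms and inner products refer to the uniform probability measure on $\Gamma$, and $\tau_a$ denotes translation by $a$.

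For $(a_1,\ldots,a_j)\in\mathcal T$, let $\nu_j$ be the density of the sum of a uniformly random subsequence. Thus $\nu_j\ge0$ has mean $1$. Put $E_j=\|\nu_j\|^2$, so that $E_0=n$. Appending $a$ gives

$$
E_{j+1}=\tfrac12E_j+\tfrac12\langle\nu_j,\tau_a\nu_j\rangle
=E_j-\tfrac14\|\nu_j-\tau_a\nu_j\|^2.\tag{3}
$$

Starting from the empty sequence, always choose an extension in $\mathcal T$ that minimizes $E_{j+1}$.

The inner product in (3) is nonnegative and has mean $1$ over $a\in\Gamma$. It is therefore at most $1/\delta$ for some permitted $a$. Hence $E_j\le n2^{-j}+1/\delta$, which is at most $2/\delta$ when $j=\lceil\log_2n\rceil$.

One of the next $\lceil8/(\delta\eta^2)\rceil$ steps decreases $E_j$ by at most $\eta^2/4$. At that step, write $\nu=\nu_j$ and let $A$ be the set of permitted next terms. Our choice of extension and (3) give

$$
\|\nu-\tau_a\nu\|\le\eta\qquad\text{for all }a\in A.
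$$

Let $K$ be the subgroup generated by $A$. Its index $q$ is at most $1/\delta$. Its Cayley graph with generators $\pm A$ has diameter at most $3/\delta$, because every third vertex on a shortest path has a neighborhood of size at least $\delta n$, and these neighborhoods are disjoint. The average $\bar\nu$ of $\nu$ over translations by $K$ therefore satisfies

$$
\|\nu-\bar\nu\|\le3\eta/\delta.\tag{4}
$$

We next bound $\bar\nu$ on $K$, by a weak form of an estimate of Olson (1969). Group $a_1,\ldots,a_j$ by their cosets modulo $K$. In each group, the number of selected terms is divisible by $q$ with probability at least $2^{-q}$. To see this, condition on all but $q-1$ of the choices, or select nothing if the group has fewer than $q$ terms. The random sum thus lies in $K$ with probability at least $2^{-q^2}$. Consequently $\bar\nu\ge2^{-1/\delta^2}$ on $K$.

On the other hand, $\nu$ vanishes on $-A\subset K$, since otherwise a permitted extension would contain a zero sum. Hence $\|\nu-\bar\nu\|\ge\sqrt\delta\,2^{-1/\delta^2}$. This contradicts (4). ∎

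From now on let $m=\lceil\log_2n+C(\delta)\rceil$. Let $\mathfrak h=I_+R$ be the ideal generated by the invariants of positive degree.

**Lemma 11 (Rewriting).** *Modulo $\mathfrak h$, every monomial is a linear combination of monomials of the same degree with fewer than $m$ factors $x_v$, $v\notin B$, counted with multiplicity.*

*Proof.* It suffices to show that

$$
R_m=\mathfrak h_m+\sum_{v\in B}x_vR_{m-1}.\tag{5}
$$

Indeed, if a monomial has at least $m$ factors outside $B$, applying (5) to $m$ of them lowers their number. We can repeat this until fewer than $m$ remain.

Suppose a nonzero linear functional $\Lambda$ on $R_m$ annihilates the right side of (5). Write the characters of $G$ as $\chi_a$, with $a$ in the additive dual group $\Gamma$, and put $y_a=\sum_v\chi_a(v)x_v$. Let $\mathcal T$ consist of the sequences $(a_1,\ldots,a_j)$, $j\le m$, for which

$$
\Lambda(y_{a_1}\cdots y_{a_j}R_{m-j})\ne0.
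$$

The empty sequence belongs to $\mathcal T$. For a member of length $j<m$, there is $f\in R_{m-j-1}$ such that

$$
v\longmapsto\Lambda(y_{a_1}\cdots y_{a_j}x_vf)
$$

is a nonzero function. It vanishes on $B$, so Lemma 9 supplies at least $\delta n$ extensions in $\mathcal T$.

By Lemma 10, some member of $\mathcal T$ has a nonempty zero-sum subsequence. The product of the corresponding $y_a$ lies in $I_+$. This contradicts $\Lambda(\mathfrak h_m)=0$. ∎

We now construct the window. Let $Q=\prod_i\{0,\ldots,k_i\}$. Then

$$
|Q|\ge\delta n,\qquad |B+Q|\le2D\varepsilon n.
$$

Following Alon, Bukh and Sudakov (2009), put each element of $G$ into a set $J_1$ independently with probability $p=1/2+\varepsilon$. A set $S$ of at most $m$ elements has at least $|Q|/m^2$ pairwise disjoint translates by elements of $Q$. The probability that none of them lies in $J_1$ is at most

$$
\exp(-p^m\delta n/m^2)=\exp\left(-n^{\log_2(2p)-o(1)}\right).
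$$

There are only $\exp(O(\log^2n))$ such sets $S$. For large $n$ we can therefore fix $J_1$, with $|J_1|\le(1/2+2\varepsilon)n$, so that every such $S$ satisfies $S+t\subset J_1$ for some $t\in Q$. Put

$$
J=(B+Q)\cup J_1.
$$

Any monomial with at most $m$ factors outside $B$ has a translate in $\mathbb C[x_J]$.

It remains to verify (1). Write a homogeneous invariant of positive degree as $f=\sum_vx_vf_v$. By Lemma 11, $f_v=h_v+u_v$, where $h_v\in\mathfrak h$ and every monomial of $u_v$ has fewer than $m$ factors outside $B$. Then

$$
f=\gamma_G(f)=\sum_v\gamma_G(x_vh_v)+\sum_v\gamma_G(x_vu_v).
$$

The first sum lies in $I_+^2$, by $I$-linearity. The second lies in $\gamma_G(\mathbb C[x_J])$, since translating a monomial does not change its average. Thus $J$ is a generating window of size at most $(1/2+(2D+2)\varepsilon)n$. As $\varepsilon$ was arbitrary, Theorem 8 follows. ∎

## 6 General Permutation Groups

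The gap theorem also restricts groups that are not primitive. Let $X$ be a block of $G$, meaning that each $gX$ is equal to or disjoint from $X$. Let $\mathcal P$ be a partition of $X$ preserved by the setwise stabilizer $G_X$. We call the group $H$ induced by $G_X$ on $\mathcal P$ a *component* of $G$.

**Corollary 12.** *Every component $H$ satisfies $d(H)\le d(G)$. Hence, for every $\varepsilon>0$, a primitive component is either a full symmetric group or has degree at most $\max\{n_1(\varepsilon),(2+\varepsilon)d(G)\}$.*

*Proof.* Define a substitution $\sigma$ by $x_v\mapsto z_P$ for $v\in P\in\mathcal P$, and $x_v\mapsto0$ for $v\notin X$. If a nonconstant monomial $u$ is supported in $X$, then

$$
\sigma(\gamma_Gu)=[G:G_X]^{-1}\gamma_H(\sigma u).
$$

If $u$ is supported in no translate of $X$, then $\sigma(\gamma_Gu)=0$. Thus $\sigma$ maps the invariants of $G$ onto those of $H$.

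Let $J$ be a generating window for $G$. For each translate $X'$ of $X$, move $J\cap X'$ into $X$ by one element of $G$. At most $|J|$ parts of $\mathcal P$ meet the resulting points. By the formulas above, these parts form a generating window for $H$. The last assertion follows from Theorem 3. ∎

The action of $S_k$ on $[k]^\ell$, for fixed $\ell\ge2$, is also thin, as noted at the end of Appendix B. So the lower bound of one half applies to the tensor actions of Sannai et al. (2021), contrary to their Conjecture 1.

Our upper bound uses a set that is almost unchanged by many group elements, and general groups need not have a suitable one. We leave the following open.

**Conjecture.** *We have $d(G)=(1/2+o(1))n$ for all regular groups and for all primitive groups not containing $A_n$.*

## 7 Conclusion

Among large primitive groups, only the full symmetric group allows the input of a generating family to be reduced by more than a factor $2+o(1)$. Translation groups of signals and images attain this factor. Our lower bounds concern exact generation of invariant polynomials, which is what the Reynolds dimension measures. They do not exclude smaller windows for approximation alone.

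## Appendix A. Proof of Lemma 6

Let $1\le i\le2L$. Expectations are over a uniform element of $M$, and we put $\mu_i=\mathbb E\phi^i$. By (T1), $\phi$ is stochastically dominated by $L^{-3/2}+(6\xi/L)^2$, where $\xi$ is a standard exponential variable. Since $\mathbb E\xi^{2i}=(2i)!$,

$$
\mu_i^{1/i}\le L^{-3/2}+144\,i^2/L^2=O\big((i/L)^{3/2}\big).\tag{6}
$$

By Burnside's lemma, $M$ has $n^i\mu_i$ orbits on ordered $i$-tuples. This bounds $\dim I_i$. As $b_i\ge n^i/i!$, we get $\alpha_i^{1/i}\le i\mu_i^{1/i}$. By (6), this is $o(i/L)$ uniformly for $i\le L^{1/4}$.

For larger $i$ we count fixed monomials. The number of monomials of degree $i$ fixed by $g$ is the coefficient of $z^i$ in $\prod_c(1-z^{|c|})^{-1}$, where $c$ runs over the cycles of $g$. For $0<z\le1/2$, this coefficient is at most

$$
z^{-i}\exp\big(\phi(g)nz+nz^2\big).
$$

Given $\eta\ge\sqrt{i/n}$, take $z=i/(n(\phi(g)+\eta))$. Burnside's lemma and $i!\le e\,i\,(i/e)^i$ then give

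$$
\alpha_i\le e\,i\,\exp\!\left(\frac{i^2}{n\eta^2}\right)\mathbb E(\phi+\eta)^i.\tag{7}
$$

First take $\eta=\sqrt{i/n}$. By (6) and Minkowski's inequality,

$$
\alpha_i^{1/i}=O\big((i/L)^{3/2}+\sqrt{i/n}\big).
$$

For $i\ge L^{1/4}$, the second term is $o(i/L)$ because $L^{7/4}=o(n)$. Assertion 1 follows on choosing $\kappa$ small enough.

For assertion 2, take $\eta=(i/n)^{1/4}=o(1)$. The factor before the expectation in (7) is then $e^{o(L)}$. Divide $[0,1]$ into intervals of a fixed length $\rho$. By (T2),

$$
\mathbb E(\phi+\eta)^i\le\sum_{w\in\rho\mathbb Z\cap[0,1]}(w+2\rho)^i e^{-(\sqrt w-o(1))L}.
$$

Letting $\rho\to0$ shows that, uniformly for $i/L\in[\kappa,2]$,

$$
\alpha_i\le e^{o(L)}\max_{0\le y\le1}y^{2i}e^{-yL}.
$$

The maximum is attained at $y=\min(1,2i/L)$. ∎

## Appendix B. Proof of Proposition 5

We pass to subsequences freely. Let $N_w(M)$ be the number of elements of $M$ with $\phi\ge w$. Call a sequence with $|G|\to\infty$ *very thin* if there are subgroups $M\le G$ such that, for every fixed $C>0$,

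$$
[G:M]=|G|^{o(1)},\qquad N_{L^{-C}}(M)=|G|^{o(1)}.
$$

Considering a point stabilizer gives $|M|\le nN_{1/n}(M)$. So in a very thin sequence, $n$ exceeds every fixed power of $L$. Also $\Pr[\phi\ge L^{-3/2}]\le e^{-(1-o(1))L}$. Thus very thin sequences are thin. Regular groups are very thin, since only the identity has a fixed point.

We use the O'Nan–Scott theorem (Dixon and Mortimer, 1996, Chapter 4) in the following form. A primitive group $G$ is either affine or contained in $U\wr S_r$ acting on $\Delta^r$, where $r\ge1$ and:

- $U$ is primitive on $\Delta$, of almost simple or diagonal type;
- $|G|\ge s^{r/2}$, where $s=|\operatorname{soc}U|$;
- if $U$ is almost simple, then $G\supseteq(\operatorname{soc}U)^r$.

The exponent $r/2$ accommodates groups with a regular nonabelian socle $T^r$. These lie in $\operatorname{Hol}(T)\wr S_r$, and $\operatorname{Hol}(T)$ is diagonal with socle $T^2$.

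### B.1 Affine groups

Let $G=V\rtimes G_0$, where $V=\mathbb F_p^k$ and $G_0$ is irreducible. Put $w=L^{-C}$. Since $L=O(\ln^2n)$, we have $\ln(1/w)=O(\ln\ln n)$. Set

$$
\rho=\log_p(1/w),\qquad \mathcal R=\{A\in G_0:\operatorname{rank}(A-1)\le\rho\}.
$$

A map $x\mapsto Ax+v$ with $\phi\ge w$ has $A\in\mathcal R$ and $v\in\operatorname{im}(A-1)$. Hence $N_w(G)\le|\mathcal R|/w$. We may assume $\mathcal R\ne\{1\}$. Then $p\le1/w$, so $\rho^2=o(k)$.

For subspaces $E,F\subset V$, we claim that

$$
\mathbb E_{h\in G_0}\dim(hE\cap F)\le\dim E\,\dim F/k.\tag{8}
$$

This is the usual semistability argument. The left side minus the right side is a $G_0$-invariant supermodular function of $F$. The sum of all its maximizers is therefore an invariant maximizer. By irreducibility it is $0$ or $V$, where the function vanishes.

Fix $t$ and choose $A_1,\ldots,A_t$ independently and uniformly in $\mathcal R$. This set is closed under conjugation. By (8), the spaces $\operatorname{im}(A_i-1)$ form a direct sum with probability $1-O(t^2\rho^2/k)=1-o(1)$. The same holds for the transposes.

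Suppose both events occur, and put $A=A_1\cdots A_t$. The identity

$$
A-1=\sum_i(A_i-1)A_{i+1}\cdots A_t
$$

shows that $\ker(A-1)=\bigcap_i\ker(A_i-1)$. Dually, $\operatorname{im}(A-1)=\sum_i\operatorname{im}(A_i-1)$. Given $A$, each $A_i-1$ is thus a linear map from $V/\ker(A-1)$ to $\operatorname{im}(A-1)$. There are at most $p^{(t\rho)^2}=n^{o(1)}$ such maps.

It follows that $|\mathcal R|^t\le|G|\,n^{o(1)}$. Since $t$ is arbitrary, $G$ is very thin.

### B.2 Almost simple and diagonal groups

A *subset action* is the action of $A_k$ or $S_k$ on $j$-element subsets, where $1\le j\le k/2$.

**Lemma 13.** *Let $U$ be almost simple or diagonal, not a subset action, with $|\Delta|\to\infty$. There are subgroups $U_0\le U$ such that $[U:U_0]=s^{o(1)}$ and $N_w(U_0)=s^{o(1)}$ for $w=(\ln|U|)^{-C}$ and every fixed $C$.*

We use the following facts about nonabelian finite simple groups $T$ with $|T|\to\infty$.

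- (F1) $|\operatorname{Out}T|=|T|^{o(1)}$, by the classification.
- (F2) If $T$ has Lie type, with rank $\rho$ over $\mathbb F_q$, then $\ln|T|=\Theta(\rho^2\ln q)$. Its nontrivial irreducible characters have degree at least $q^{c\rho}$ for an absolute $c>0$ (Landazuri and Seitz, 1974). It has at most $(6q)^\rho$ conjugacy classes (Liebeck and Pyber, 1997).
- (F3) There is an absolute $c'>0$ such that, for $T$ of Lie type, every irreducible character satisfies $|\chi(g)|\le\chi(1)^{1-c'\ln|g^T|/\ln|T|}$ (Larsen and Tiep, 2024, Theorem A).
- (F4) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that at most $|T|^\varepsilon$ elements lie in classes of size at most $|T|^{\varepsilon'}$.

To check (F4), note that alternating groups and groups of rank tending to infinity have $|T|^{o(1)}$ classes. In bounded rank, the degree bound in (F2) shows that every proper subgroup has index at least a fixed power of $|T|$.

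*Proof of Lemma 13.* If $U$ is almost simple, let $U_0$ be its socle $T$. This subgroup is transitive, and its index is controlled by (F1).

**Lie type.** Let $D_T$ be the least nontrivial character degree. Decomposing the permutation character and using (F3), we obtain

$$
\phi(g)\le D_T^{-1}+D_T^{-c'\varepsilon'}\qquad\text{if }|g^T|>|T|^{\varepsilon'}.
$$

By (F2), this is smaller than $w$. Now apply (F4).

**Alternating type.** Let $T=A_k$. Since subset actions are excluded, a point stabilizer is transitive on $[k]$. If it is primitive, its order is at most $4^k$ (Praeger and Saxl, 1980). Then $\phi(g)\le4^k/|g^T|$, and (F4) applies again.

Otherwise $\Delta$ consists of the partitions of $[k]$ into blocks of size $a$, where $2\le a\le k/2$. At most $2^kk^{\varepsilon k}$ permutations move fewer than $\varepsilon k$ points. For any other $g$, choose $X$ with $|X|\ge\varepsilon k/3$ and $X\cap gX=\emptyset$. Fix $t$, and take disjoint sets $X_1,\ldots,X_t\subset X$ of size $h=\lfloor\varepsilon k/(3t)\rfloor$.

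A uniform $P\in\Delta$ puts all of $X_i$ in one block with probability at most $2^{1-h}$. It separates all points of $X_i$ with probability $e^{-\Omega(k)}$. Indeed, once half of these points occupy distinct blocks, each further point enters one of those blocks with probability at least $h/(2k)$, until this first happens.

Outside these events, the partition $P|_{X_i}$ has at least $h$ images under $\operatorname{Sym}(X_i)$, because its stabilizer does not contain the alternating group. Permute the sets $X_i$ independently and uniformly. This preserves the distribution of $P$ and does not change any $P|_{gX_i}$. If $gP=P$, then $P|_{X_i}$ is determined by $P|_{gX_i}$. Hence

$$
\phi(g)\le h^{-t}+e^{-\Omega(k)}<w
$$

for $t>C$. As $\varepsilon$ is arbitrary, the claim follows.

**Diagonal type.** Here $\operatorname{soc}U=T^k$ and $\Delta=T^k/\operatorname{diag}(T)$, with $k\ge2$. Put $U_0=U\cap(T\wr S_k)$, which has index at most $|\operatorname{Out}T|$.

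The element $(t_1,\ldots,t_k;\pi)$ fixes the coset of $(x_i)$ exactly when $t_ix_{\pi^{-1}(i)}=x_it$ for some $t\in T$ and all $i$. If $\pi$ has $c(\pi)$ cycles, this gives $\phi\le|T|^{c(\pi)+1-k}$. Thus $\phi\ge w$ forces $k-c(\pi)=O(\ln k)$. Only $k^{O(\ln k)}=s^{o(1)}$ permutations $\pi$ can occur.

Fix one, and let $\mathcal F$ be the set of corresponding elements with $\phi\ge w$. This set is invariant under conjugation by the transitive group $T^k$. For fixed $g\in\mathcal F$ and uniform $g'\in\mathcal F$, counting common fixed points gives $\mathbb E\phi(g^{-1}g')\ge w^2$. Hence

$$
|\mathcal F|\le2w^{-2}N_{w^2/2}(T^k).
$$

Finally, $(t_1,\ldots,t_k)\in T^k$ has a fixed point only if all $t_i$ are conjugate, and then $\phi=|t_1^T|^{1-k}$. If $\phi\ge w^2/2$, there are at most $2w^{-2}$ choices for $(t_2,\ldots,t_k)$ given $t_1$. There are $s^{o(1)}$ choices for $t_1$: this is immediate if $k\to\infty$, and follows from (F4) if $k$ is bounded. ∎

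### B.3 Subset actions

Let $k\to\infty$, and let $u\in A_k$ have $c=c(u)$ cycles on $[k]$. Its fixed $j$-sets form an antichain among the sets of cycles, and each uses at most $j$ cycles. By the LYM inequality,

$$
\phi(u)\le\max_{1\le i\le j}\frac{\binom ci}{\binom kj}
\le\left(\frac{c+1}{k}\right)^{\min(j,2)}.\tag{9}
$$

For the last step, use $\binom ci/\binom ki\le(c/k)^2$ when $i\ge2$. When $i=1<j$, use $c/\binom k2\le((c+1)/k)^2$.

The mean of $t^{c(u)}$ over $S_k$ is $\prod_{i=1}^k(1+(t-1)/i)$. For $t\ge1$, the mean of $t^{c(u)+1}$ over $A_k$ is therefore at most $2t(ek)^t\le k^{2t}$. For uniform $(u_1,\ldots,u_r)\in A_k^r$, put

$$
Y=\frac1{kr}\sum_{i=1}^r(c(u_i)+1).
$$

Markov's inequality with $t=yk/\ln k$ gives

$$
\Pr[Y\ge y]\le\left(\frac{e^2\ln k}{yk}\right)^{ykr}\qquad\text{for }y\ge\frac{\ln k}{k}.\tag{10}
$$

### B.4 Product actions

Let $G\le U\wr S_r$ as above, allowing $r=1$. If $\Delta$ is bounded, put $U_0=U$. Otherwise take $U_0=A_k$ for a subset action, and use Lemma 13 in the remaining cases.

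In every case, for each $\varepsilon>0$ there is $\theta<1$ such that

$$
N_\theta(U_0)\le s^\varepsilon.\tag{11}
$$

For subset actions this follows from (9) and (10) with $r=1$. The other cases are immediate.

The subgroup $M=G\cap(U_0\wr S_r)$ has index at most $[U:U_0]^r=|G|^{o(1)}$. If $\pi$ moves $h$ coordinates, then

$$
\phi(u_1,\ldots,u_r;\pi)\le|\Delta|^{-h/2}\prod_{\pi(i)=i}\phi(u_i).\tag{12}
$$

**Case 1: $r>\ln|U|$.** Then $r\to\infty$ and $L\le2r^2$. Put $w=L^{-C}$. By (12), an element of $M$ with $\phi\ge w$ satisfies $\pi(i)=i$ and $\phi(u_i)\ge\theta$ outside $O(\ln r)$ coordinates. By (11),

$$
N_w(M)\le(r^2|U|)^{O(\ln r)}s^{\varepsilon r}\le|G|^{2\varepsilon+o(1)}.
$$

Here we used $\ln|U|=O(\ln s\,\ln\ln s)$, $\ln s<r$, and $|G|\ge s^{r/2}$. Thus $G$ is very thin.

**Case 2: $r\le\ln|U|$ and $U$ is not a subset action.** Then $|\Delta|\to\infty$ and $L\le(\ln|U|)^3$. By Lemma 13, $U$ is very thin, so $1/|\Delta|<w=L^{-C}$. Inequality (12) forces $\pi=1$ whenever $\phi\ge w$. Hence

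$$
N_w(M)\le N_w(U_0)^r=|G|^{o(1)},
$$

and $G$ is very thin.

**Case 3: $r\le\ln|U|$ and $U$ is a subset action.** Then $k\to\infty$ and $L=(1+o(1))rk\ln k$. Since $G$ does not contain $A_n$, we have $(j,r)\ne(1,1)$. Thus $n\ge\max\{\binom k2,k^r\}$, which gives $L^{7/4}=o(n)$.

In this case we verify Definition 4 using the subgroup $A_k^r$. By (9) and the arithmetic–geometric mean inequality, $\phi\ge w$ implies

$$
Y\ge y:=w^{1/\max(2,r)}\ge\sqrt w.
$$

If $w\ge L^{-3/2}$, then $y\ge k^{-4/5}$, because $r^{1/r}$ is bounded. So (10) is at most $e^{-yL/6}$, which proves (T1). If $w$ is fixed, (10) is at most $e^{-(1-o(1))yL}$, which proves (T2). This completes the proof of Proposition 5. ∎

The argument of Case 3 with $r=1$ also applies to $S_k$ acting on $[k]^\ell$ for $\ell\ge2$, since there $\phi(u)\le(c(u)/k)^2$ and $n\ge k^2$.
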